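# A short proof of local convergence for a line search SQP method with upper-$\mathcal C^2$ objective

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Petra showed that a line search sequential quadratic programming (SQP) method for upper-$\mathcal C^2$ objectives converges to a KKT point when a certain potential function has the Kurdyka–Łojasiewicz (KL) property, and that the rate is linear when the KL exponent is at most $1/2$. We give a short, self-contained proof for the same algorithm and the same potential. It does not require the potential to decrease or the unit step to be accepted. At each late iteration, either the merit gap shrinks by a fixed fraction, or the potential retains half of that gap and the KL inequality applies. Affine and nonlinear constraints are treated together, and the conditions requiring the quadratic term of the subproblem to be large are removed.

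**Key words.** SQP, upper-$\mathcal C^2$, line search, exact penalty, Kurdyka–Łojasiewicz

## 1. Introduction

This paper concerns the constrained problem

$$
\underset{x\in\mathbb R^n}{\text{minimize}}\ \ f(x)\qquad\text{subject to}\quad c_i(x)=0,\ i\in\mathcal E,\qquad c_i(x)\ge 0,\ i\in\mathcal I, \tag{1.1}
$$

with $m$ smooth constraints and an upper-$\mathcal C^2$ objective. Locally, such an objective is a quadratic minus a convex function. Examples include squared distances to closed sets and many recourse functions of two-stage programs.

In [15], Wang and Petra proposed an SQP method for (1.1) with an $\ell_1$ merit function and a backtracking line search. Their main result is that the whole sequence of iterates converges if a potential function $L$ is a KL function, with a linear rate if the exponent is at most $1/2$. It appears as Theorems 5.10 and 5.11 of [15] for affine constraints and as Theorems 5.17 and 5.18 in general. The potential builds on constructions in [11, 17]. The proof runs through fourteen lemmas. It shows that the unit step is eventually accepted, deduces that $L$ decreases along the iterates, and then applies the standard KL argument [1, 3]. The first two stages need the matrices $B_k$ of the subproblems to be sufficiently large.

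Related methods have also been analyzed through a decreasing KL function. Bolte and Pauwels [2] use the value function of a majorizing subproblem, and [16, 18] use lifted potentials, in [16] under parameters that guarantee full steps. Mordukhovich, Song, Zeng and Zhang [12] allow nonunit steps in an SQP method with a different line search test and penalty update, and prove sufficient decrease for a potential of their own.

Closest to our argument is the work of Bonettini and coauthors [4, 5], where the KL inequality is applied at an auxiliary point $p_k$ rather than at the iterate. In our notation, with $\phi_k$ the merit value, condition [H2] of [5] requires $L(p_k)\ge\phi_{k+1}$. We borrow the auxiliary point, but need only

$$
L(p_k)\ \ge\ \phi_k-M(\phi_k-\phi_{k+1})\qquad\text{for some constant } M. \tag{1.2}
$$

Ordinary backtracking delivers (1.2), and a two-case argument shows that it suffices. The unit step analysis and the descent analysis of $L$ therefore disappear, together with their hypotheses. The case distinction adds a square root to the desingularizing function. A similar modification occurs in the rate estimates of [4, 8], and iterations are split into classes in the nonmonotone analysis of [13]. Our preliminary estimates use classical ideas on exact penalties [7, 10] and bounded multipliers [9]. No result of [15] is used in the proof.

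Section 2 collects the background. Section 3 recalls the algorithm and proves subsequential convergence. Section 4 evaluates the potential at the auxiliary point, and Section 5 proves the main theorem. Section 6 gives a small example.

## 2. Background and notations

We write $\|\cdot\|$ for the Euclidean norm, $c=(c_i)$ for the constraint map, $J(x)$ for its Jacobian, and $i_C$ for the indicator function of a set $C$. The regular, limiting and Clarke subdifferentials are $\hat\partial$, $\partial$ and $\bar\partial$ [6, 14]. If $S\le G$, $S(p)=G(p)$ and $S$ is differentiable at $p$, then $\nabla S(p)\in\hat\partial G(p)\subseteq\partial G(p)$, directly from the definitions.

A function $f:\mathbb R^n\to\mathbb R$ is upper-$\mathcal C^2$ if and only if, near each point, $f-\frac\rho2\|\cdot\|^2$ is concave for some $\rho$ [14, Theorem 10.33]. By compactness, each compact convex set $K$ then has a constant $\rho_K>0$ with

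$$
f(x')\le f(x)+g^T(x'-x)+\tfrac{\rho_K}{2}\|x'-x\|^2\qquad\text{for } x,x'\in K,\ g\in\bar\partial f(x). \tag{2.1}
$$

Such an $f$ is locally Lipschitz, so $\bar\partial f$ is bounded on compact sets and has a closed graph [6, Section 2.1].

A feasible point $\bar x$ is a KKT point of (1.1) if some $\bar\lambda\in\mathbb R^m$ satisfies

$$
J(\bar x)^T\bar\lambda\in\bar\partial f(\bar x),\qquad \bar\lambda_i\ge0\ \ (i\in\mathcal I),\qquad \bar\lambda^Tc(\bar x)=0. \tag{2.2}
$$

**Definition 2.1.** A proper lower semicontinuous function $G$ has the *KL property* at $\bar p$ if there are $a>0$, a neighborhood $V$ of $\bar p$, and a continuous concave $\varphi:[0,a)\to[0,\infty)$, with $\varphi(0)=0$ and a continuous positive derivative on $(0,a)$, such that

$$
\varphi'\big(G(p)-G(\bar p)\big)\operatorname{dist}\big(0,\partial G(p)\big)\ge1\qquad\text{whenever } p\in V,\ \ 0<G(p)-G(\bar p)<a. \tag{2.3}
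$$

It has *exponent* $\beta\in[0,1)$ at $\bar p$ if one can take $\varphi(s)=a_0s^{1-\beta}$. It is a *KL function* (with exponent $\beta$) if this holds at every $\bar p$ with $\partial G(\bar p)\ne\emptyset$.

The following uniform version is [3, Lemma 6].

**Proposition 2.2.** *Suppose that $G$ is constant on a compact set $U$ and has the KL property at each point of $U$. Then (2.3) holds with a single $a$, a single $\varphi$, and a neighborhood $V$ of all of $U$. If the exponents are at most $1/2$, one can take $\varphi(s)=a_0\sqrt s$.*

*Proof.* Cover $U$ by finitely many of the neighborhoods. Take their union, the least of the numbers $a$, and the sum of the functions $\varphi$. For the last claim, take $a\le1$ and use $s^{-\beta}\le s^{-1/2}$ on $(0,1)$. ∎

## 3. Nonsmooth SQP algorithm

**Assumption 3.1.** The objective $f$ is upper-$\mathcal C^2$, and each $\nabla c_i$ is Lipschitz continuous with constant $H\ge0$.

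### 3.1. Algorithm description

Let $\Lambda=[-1,1]^{\mathcal E}\times[0,1]^{\mathcal I}$. Both kinds of constraints are handled by the function

$$
h(u)=\sum_{i\in\mathcal E}|u_i|+\sum_{i\in\mathcal I}\max\{0,-u_i\}=\max_{\mu\in\Lambda}\,(-\mu^Tu),
$$

which is nonnegative, convex, and $1$-Lipschitz in the norm $\|\cdot\|_1$. The constraint violation is $v(x)=h(c(x))$, and the merit function is $\phi(x,\theta)=f(x)+\theta v(x)$. Put $J_k=J(x_k)$. With its slack variables eliminated, the quadratic subproblem of [15] reads

$$
\underset{d}{\text{minimize}}\ \ g_k^Td+\tfrac12d^TB_kd+\theta_kh\big(c(x_k)+J_kd\big). \tag{3.1}
$$

Let $d_k$ be its solution and $u_k=c(x_k)+J_kd_k$. The optimality conditions for a multiplier $\lambda_k$ (written $\lambda^{k+1}$ in [15]) are

$$
g_k+B_kd_k=J_k^T\lambda_k,\qquad \lambda_k\in\theta_k\Lambda,\qquad -\lambda_k^Tu_k=\theta_kh(u_k). \tag{3.2}
$$

**Algorithm 3.1** ([15], with zero stopping tolerances). Fix $x_0\in\mathbb R^n$, $\theta_0,\gamma>0$ and $\eta,\tau\in(0,1)$. For $k=0,1,\dots$:

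1. Pick $g_k\in\bar\partial f(x_k)$ and a symmetric positive definite $B_k$. Compute $d_k$ and $\lambda_k$ from (3.1).
2. Stop if $d_k=0$ and $v(x_k)=0$.
3. Let $\alpha_k$ be the largest $\alpha\in\{1,\tau,\tau^2,\dots\}$ with
$$
\phi(x_k,\theta_k)-\phi(x_k+\alpha d_k,\theta_k)\ge\tfrac{\eta}{2}\,\alpha\, d_k^TB_kd_k. \tag{3.3}
$$
4. Set $x_{k+1}=x_k+\alpha_kd_k$ and $\theta_{k+1}=\max\{\theta_k,\|\lambda_k\|_\infty+\gamma\}$.

If the algorithm stops, (3.2) shows that $x_k$ is a KKT point. From now on we suppose that it does not stop.

### 3.2. Global convergence analysis

The next assumption is in force, along with Assumption 3.1, for the rest of the paper.

**Assumption 3.2.**

(i) The iterates $x_k$ lie in a compact convex set $D$.

(ii) The matrices $B_k$ are bounded, and $B_k\succeq bI$ for some $b>0$.

(iii) At each accumulation point $\bar x$ of $\{x_k\}$, the gradients $\nabla c_i(\bar x)$, $i\in\mathcal E$, are linearly independent, and for some $z$ the vector $c(\bar x)+J(\bar x)z$ is zero on $\mathcal E$ and positive on $\mathcal I$.

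*Remark 3.3.* Item (i) is all we need from the boundedness hypothesis of [15]; see the set $D$ in Section 4 there. Item (iii) is the Mangasarian–Fromovitz constraint qualification (MFCQ). In [15] it is defined through the active set of a feasible point, and a small multiple of the MFCQ direction then serves as $z$. At an infeasible point, (iii) is the usual extended MFCQ. Violated constraints cannot be left out of it: if $f=0$ and the only constraint has $c_1(x_0)<0$ and $\nabla c_1(x_0)=0$, the iterates never move.

We record two consequences of (3.2). Since $\lambda_k\in\|\lambda_k\|_\infty\Lambda$,

$$
-\lambda_k^Tu\le\|\lambda_k\|_\infty h(u)\le\theta_kh(u)\qquad\text{for all } u\in\mathbb R^m. \tag{3.4}
$$

Multiplying the first equation of (3.2) by $d_k$ and using $J_kd_k=u_k-c(x_k)$, we get

$$
g_k^Td_k+d_k^TB_kd_k+\theta_kh(u_k)=-\lambda_k^Tc(x_k)\le\theta_kv(x_k). \tag{3.5}
$$

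**Lemma 3.4.** *Let $K$ be a compact convex set containing $x_k$ and $x_k+d_k$. For $\alpha\in[0,1]$,*

$$
f(x_k+\alpha d_k)-f(x_k)\le\alpha g_k^Td_k+\tfrac{\rho_K}{2}\alpha^2\|d_k\|^2, \tag{3.6}
$$

$$
v(x_k+\alpha d_k)-v(x_k)\le\alpha\big(h(u_k)-v(x_k)\big)+\tfrac{mH}{2}\alpha^2\|d_k\|^2. \tag{3.7}
$$

*The line search terminates with $\alpha_k\ge\min\{1,\ \tau b/(\rho_K+\theta_kmH)\}$.*

*Proof.* Inequality (3.6) is (2.1). The vector $c(x_k+\alpha d_k)$ differs from $(1-\alpha)c(x_k)+\alpha u_k$ by at most $\frac{mH}{2}\alpha^2\|d_k\|^2$ in $\|\cdot\|_1$, so (3.7) follows from the convexity and Lipschitz continuity of $h$. Add $\theta_k$ times (3.7) to (3.6) and use (3.5). This shows that the left side of (3.3) is at least

$$
\alpha\,d_k^TB_kd_k-\tfrac12(\rho_K+\theta_kmH)\alpha^2\|d_k\|^2.
$$

Hence (3.3) holds as soon as $(\rho_K+\theta_kmH)\alpha\le b$. ∎

**Lemma 3.5.** *The sequences $\{\lambda_k\}$ and $\{d_k\}$ are bounded, the nondecreasing sequence $\{\theta_k\}$ has a finite limit $\bar\theta$, and $h(u_k)=0$ for all large $k$.*

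*Proof.* The equality in (3.5) and Young's inequality give

$$
\tfrac b2\|d_k\|^2+\lambda_k^Tc(x_k)\le\tfrac1{2b}\|g_k\|^2. \tag{3.8}
$$

Since $g_k$ and $c(x_k)$ are bounded, $\|d_k\|^2=O(1+\|\lambda_k\|)$.

Suppose that $\{\lambda_k\}$ is unbounded. Along a subsequence, $\|\lambda_k\|\to\infty$, $x_k\to\bar x$ and $\lambda_k/\|\lambda_k\|\to\mu\ne0$, with $\mu\ge0$ on $\mathcal I$. Dividing (3.8) and the first equation of (3.2) by $\|\lambda_k\|$, we obtain in the limit $\mu^Tc(\bar x)\le0$ and $J(\bar x)^T\mu=0$. Thus $\mu^T(c(\bar x)+J(\bar x)z)\le0$ for the vector $z$ of Assumption 3.2(iii), which forces $\mu=0$ on $\mathcal I$. Linear independence then forces $\mu=0$ on $\mathcal E$, a contradiction.

So $\lambda_k$, $d_k$ and $\theta_k$ are bounded. For large $k$ we have $\|\lambda_k\|_\infty\le\bar\theta-\gamma<\theta_k$, while (3.2) and (3.4) give $\theta_kh(u_k)\le\|\lambda_k\|_\infty h(u_k)$. Hence $h(u_k)=0$. ∎

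The penalty parameter need not become constant (see Section 6), so we measure progress with its limit. Put

$$
\phi_k=\phi(x_k,\bar\theta),\qquad e_k=\phi_k-\phi_{k+1}.
$$

**Lemma 3.6.** *There is $M_0>0$ such that, for all large $k$,*

$$
\|d_k\|^2\le M_0e_k\qquad\text{and}\qquad f(x_k)+g_k^Td_k\ge\phi_k-M_0e_k.
$$

*Proof.* By Lemma 3.5, one set $K$ serves for all $k$ in Lemma 3.4, and so $\alpha_k\ge\underline\alpha$ for some $\underline\alpha>0$. Let $k$ be so large that $h(u_k)=0$. Then (3.7) gives $v(x_{k+1})-v(x_k)\le\frac{mH}2\|d_k\|^2$. Together with (3.3), this yields

$$
e_k\ge\tfrac12\big(\eta\underline\alpha b-(\bar\theta-\theta_k)mH\big)\|d_k\|^2.
$$

The first claim follows because $\theta_k\to\bar\theta$. Next, adding $\bar\theta$ times (3.7) to (3.6) at $\alpha=\alpha_k$ gives

$$
\alpha_k\big(\phi_k-f(x_k)-g_k^Td_k\big)\le e_k+\tfrac12(\rho_K+\bar\theta mH)\|d_k\|^2.
$$

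The second claim follows from the first and from $\alpha_k\ge\underline\alpha$, after enlarging $M_0$. ∎

**Theorem 3.7.** *The sequence $\{\phi_k\}$ is eventually nonincreasing and has a finite limit $\bar\phi$. Moreover $d_k\to0$, $v(x_k)\to0$, and every accumulation point of $\{x_k\}$ is a KKT point of (1.1).*

*Proof.* The sequence $\{\phi_k\}$ is bounded, and $e_k\ge0$ for large $k$ by Lemma 3.6. So $\phi_k$ converges, $e_k\to0$ and $d_k\to0$. Since $h(u_k)=0$ for large $k$, we also have $v(x_k)\le\|J_kd_k\|_1\to0$. Given an accumulation point $\bar x$, choose a subsequence along which $x_k\to\bar x$ and both $g_k$ and $\lambda_k$ converge. Then $u_k\to c(\bar x)$, and (3.2) gives (2.2) in the limit. ∎

## 4. The potential function

Fix $\sigma\ge\rho_D$ and $l>0$. Let $F=\frac\sigma2\|\cdot\|^2-f+i_D$, with conjugate $F^*(y)=\max_{x\in D}\{y^Tx-F(x)\}$. Put

$$
\bar c(x,w)=c(w)+J(w)(x-w),\qquad \bar C=\{(x,w):h(\bar c(x,w))=0\}.
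$$

The potential function of [15] is

$$
L(x,y,w)=-y^Tx+F^*(y)+\tfrac\sigma2\|x\|^2+\tfrac l2\|x-w\|^2+i_{\bar C}(x,w). \tag{4.1}
$$

Since $D$ is compact, $F^*$ is finite and Lipschitz. Hence $L$ is continuous relative to its domain, which is closed.

We evaluate $L$ at the full trial step, whether or not the line search accepts it:

$$
p_k=(x_k+d_k,\ y_k,\ x_k),\qquad y_k=\sigma x_k-g_k.
$$

**Lemma 4.1.** *Let $c$ be twice continuously differentiable. There is $M_1>0$ such that, for all large $k$,*

$$
L(p_k)=f(x_k)+g_k^Td_k+\tfrac{\sigma+l}2\|d_k\|^2,\qquad \operatorname{dist}\big(0,\hat\partial L(p_k)\big)\le M_1\|d_k\|.
$$

*Proof.* Let $k$ be so large that $h(u_k)=0$. By the definition of $F^*$ and by (3.4),

$$
F^*(y)\ge y^Tx_k-F(x_k),\qquad i_{\bar C}(x,w)\ge-\lambda_k^T\bar c(x,w).
$$

Both are equalities at $p_k$. For the first, (2.1) and $\sigma\ge\rho_D$ give $F(x)\ge F(x_k)+y_k^T(x-x_k)$ on $D$. For the second, $\bar c(x_k+d_k,x_k)=u_k$, and both sides vanish by (3.2). Therefore the smooth function

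$$
S_k(x,y,w)=-y^T(x-x_k)-F(x_k)+\tfrac\sigma2\|x\|^2+\tfrac l2\|x-w\|^2-\lambda_k^T\bar c(x,w)
$$

lies below $L$ and touches it at $p_k$. Expanding $S_k(p_k)$ gives the stated value. By the first equation of (3.2),

$$
\nabla S_k(p_k)=\Big((\sigma+l)d_k-B_kd_k,\ \ -d_k,\ \ -ld_k-\nabla^2(\lambda_k^Tc)(x_k)\,d_k\Big).
$$

This vector lies in $\hat\partial L(p_k)$, and $B_k$, $\lambda_k$ and $\nabla^2c_i(x_k)$ are bounded. ∎

## 5. Local convergence analysis

We can now prove the main theorem.

**Theorem 5.1.** *Let Assumptions 3.1 and 3.2 hold. Suppose that $c$ is twice continuously differentiable and that $L$ is a KL function. Then:*

*(i) $\sum_k\|x_{k+1}-x_k\|<\infty$, and $\{x_k\}$ converges to a KKT point $\bar x$ of (1.1).*

*(ii) If $L$ has exponent $\beta\in[0,\frac12]$, there are $q_0\in(0,1)$ and $q_1>0$ such that $\|x_k-\bar x\|\le q_1q_0^k$.*

*Proof.* Throughout, $k$ is large. Put $r_k=\phi_k-\bar\phi\ge0$, so that $e_k=r_k-r_{k+1}\ge0$. By Lemmas 3.6 and 4.1, there is $M\ge1$ with

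$$
\|d_k\|\le M\sqrt{e_k},\qquad \operatorname{dist}\big(0,\hat\partial L(p_k)\big)\le M\sqrt{e_k},\qquad L(p_k)-\bar\phi\ge r_k-Me_k. \tag{5.1}
$$

The sequence $\{p_k\}$ is bounded, so it approaches the compact set $U$ of its accumulation points. Theorem 3.7 and Lemma 4.1 give $L(p_k)\to\bar\phi$. Since $L$ is continuous on its closed domain, $L=\bar\phi$ on $U$, and then $0\in\partial L$ on $U$ by (5.1). Proposition 2.2 thus provides $\varphi$ such that

$$
M\varphi'\big(L(p_k)-\bar\phi\big)\sqrt{e_k}\ge1\qquad\text{whenever } L(p_k)>\bar\phi. \tag{5.2}
$$

Define the concave function $\psi(s)=2M\varphi(s/2)+\sqrt{8Ms}$. We claim that, if $r_k>0$,

$$
\psi'(r_k)\sqrt{e_k}=M\varphi'(r_k/2)\sqrt{e_k}+\sqrt{2Me_k/r_k}\ \ge\ 1. \tag{5.3}
$$

If $Me_k\ge r_k/2$, the second term is at least $1$. Otherwise (5.1) gives $L(p_k)-\bar\phi>r_k/2$. Since $\varphi'$ is nonincreasing, the first term is then at least $1$ by (5.2). This proves the claim.

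By (5.1), (5.3) and concavity,

$$
\|x_{k+1}-x_k\|\le M\sqrt{e_k}\le M\psi'(r_k)\,e_k\le M\big(\psi(r_k)-\psi(r_{k+1})\big).
$$

If $r_k=0$, then $e_k=r_{k+1}=0$ and both ends of this chain vanish. Summing, we find that $\{x_k\}$ has finite length and that its limit satisfies

$$
\|x_k-\bar x\|\le M\psi(r_k). \tag{5.4}
$$

The limit is a KKT point by Theorem 3.7, which proves (i).

In case (ii) we may take $\varphi(s)=a_0\sqrt s$, so that $\psi(s)=2A\sqrt s$ for some $A>1$. Then (5.3) reads $e_k\ge A^{-2}r_k$, that is, $r_{k+1}\le(1-A^{-2})r_k$. This also holds when $r_k=0$. Now (5.4) gives (ii) with $q_0=\sqrt{1-A^{-2}}$. ∎

*Remark 5.2.* Theorem 5.1 contains Theorems 5.10, 5.11, 5.17 and 5.18 of [15]. All four assume in addition that $b\ge\sigma$ and $2b\ge\sigma+l$. The last two also assume $\bar\theta mH\le c_bb<l$ for some $c_b\in(0,1)$. Here $b>0$ and $l>0$ are arbitrary. So is $\eta\in(0,1)$, whereas the unit step argument in [15, Lemma 5.15] takes $\eta<1-c_b$.

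## 6. An example

The following problem shows that, under our assumptions, the step size need not reach one and the penalty parameter need not become constant. For $x=(s,t)$, consider

$$
\text{minimize}\ \ \tfrac32s^2+t(1-s)\qquad\text{subject to}\quad t=0,\quad -3\le s\le3.
$$

Take $x_0=(1,0)$, $\theta_0=\gamma=1$, $\tau=\frac14$, and $B_k=bI$ with $b=1$ or $b=4$.

At a point $(s,0)$ with $0<s\le1$, conditions (3.2) give $d=(-3s/b,0)$. The multiplier of the equality is $1-s$, and those of the bounds are zero. The step size $b/4$ leads to $(s/4,0)$. It lowers the merit function by $\frac{45}{32}s^2$, more than the $\frac98\eta s^2$ required by (3.3). For $b=1$, the unit step raises the merit function and is rejected. Hence

$$
x_k=(4^{-k},0),\qquad \alpha_k=b/4,\qquad \theta_{k+1}=2-4^{-k}.
$$

For $b=1$ the iterates converge linearly without ever taking a unit step. For $b=4$ the parameter inequalities of [15] hold with $\rho_D=\sigma=l=4$, yet $\theta_k$ never becomes constant. The finite stabilization stated in [15, Lemma 3.10] can therefore fail, which is why Lemma 3.6 uses only $\theta_k\to\bar\theta$.

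## 7. Conclusions

The convergence theorem of Wang and Petra follows from the three estimates in (5.1), each of which concerns a single iteration. The merit function supplies the descent, and the potential supplies only the KL inequality. Separating these roles shortens the proof and extends the result to every bounded, uniformly positive definite choice of $B_k$.
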